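# Universal Compression of Sources With Memory Over Unknown Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The patterns of i.i.d. strings can be compressed with diminishing per-symbol redundancy, whatever the alphabet. We determine when this remains true in the presence of memory. Consider any family of finite-context softmax models with bounded logits, in which the vocabulary, the word weights, and the word features are unknown and arbitrary. We show that its per-symbol average pattern redundancy converges, and that the limit is exactly the part of the memory that cannot be captured by grouping words into boundedly many classes. The limit is zero if and only if the family cannot store arbitrary two-way tables with a fixed margin. One sequential code attains the limit for all families.**

**We also bound the redundancy from both sides by packing numbers. For log-bilinear models with bounded embeddings, of unlimited dimension and over unlimited vocabularies, both the average and the worst case redundancy are $\Theta(n/\ln n)$. Finally, the same code is weakly universal for all stationary sources whose present symbol has finite mutual information with the past, and no weaker moment condition suffices.**

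***Index Terms*—Language models, patterns, sources with memory, universal compression, unknown alphabets.**

## I. Introduction

Over a finite alphabet, a single code compresses every stationary source to its entropy rate. Kieffer [2] showed that this fails over infinite alphabets, even for independent and identically distributed (i.i.d.) sources. The failure matters for text, whose natural symbols are words.

Orlitsky, Santhanam, and Zhang [1], see also [3], split a string into a *dictionary* and a *pattern*. The pattern replaces each symbol by its rank in order of first appearance, so that "to be or not to be" becomes 123412. They asked whether the dictionary alone is responsible for Kieffer's result. For i.i.d. sources they proved that it is: length-$n$ patterns have redundancy $O(\sqrt n)$ over all alphabets. Later work [4]–[6] showed that the order is $n^{1/3}$, up to logarithmic factors.

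The motivation in [1], however, was to preserve the dependence between successive words, and much less is known about that. Dhulipala and Orlitsky [7] obtained diminishing per-symbol redundancy for hidden Markov sources with few states. The entropy rate of patterns of stationary sources was studied in [8], [9]. A formula for the limiting per-symbol redundancy is known for classes of i.i.d. strings [10]. We know of no criterion that tells which classes with memory have universally compressible patterns.

We study this question for the usual form of a language model [11], [12]. Each word $a$ has a weight $w(a)$ and a feature $\theta(a)$, and it follows the context $c_1\ldots c_k$ with probability proportional to

$$w(a)\exp F\big(\theta(c_1),\ldots,\theta(c_k),\theta(a)\big).$$

The function $F$ belongs to a known family. Everything else is unknown, and the vocabulary may be larger than the text. The case $F=0$ is the problem of [1].

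Two examples suggest the answer. Suppose first that every word is a noun or a verb, and that the two kinds tend to alternate. Listing the kinds of the observed words may take a number of bits proportional to $n$. But a pattern does not name its words, so even a decoder that knows the source must infer their kinds. The cost of the list is therefore not redundancy.

Suppose instead that $F$ is a random table on $n^{2/3}$ words. A decoder that knows the source can be told the dictionary in $o(n)$ bits and can then use the whole table. A universal decoder almost never sees the same pair twice, and cannot use the table at all.

We show that these two effects account for the whole limit. Memory carried by word classes is free, and the remaining memory is paid for in full.

Several ideas are borrowed. Grouping words so as to preserve mutual information is due to Brown *et al.* [13], and our upper bound has the form of an index of resolvability [14]. Classifying points by their interactions with a random sample is a device from regularity lemmas, e.g., [15]. The link between shattering and nearly homogeneous partitions is known for graphs [16], [17] and hypergraphs [18]–[20].

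## II. Results

In Section III, we define models and their average pattern redundancy $\overline R_n$. Section IV collects some tools. Logarithms are natural, and the *memory* of a stationary source $X$ is

$$M(X)=I(X_0;X_{-1},X_{-2},\ldots).$$

In Section V, we construct a sequential pattern code $q^*$. Its per-symbol redundancy diminishes for every stationary source with finite memory, even if the entropy is infinite. We show that this condition cannot be replaced by any weaker moment condition.

Section VI contains the main result. For every model with finite context and bounded logits,

$$\lim_{n\to\infty}\frac{\overline R_n}{n}=\lim_{K\to\infty}\ \sup_X\ \inf_f\ \big[M(X)-M(f(X))\big],$$

where $X$ ranges over the sources of the model and $f$ over all assignments of words to $K$ classes. The code $q^*$, which does not depend on the model, attains this limit.

In Section VII, we turn to rates. Let $\varepsilon(K)$ be the largest separation that $K+1$ word features can have, in a metric determined by the logits. We show that

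$$c\,n\,\varepsilon(n^4)^2-Cn^{4/5}\le\overline R_n\le C\,n\,\varepsilon\big(\lfloor n^{1/(2k+2)}\rfloor\big)^2+Cn^{4/5}.$$

We deduce that $\overline R_n=o(n)$ if and only if the model cannot store arbitrary tables. For log-bilinear models of unlimited dimension, we show that the average and worst case redundancies both have order $n/\ln n$.

For general models our results concern average redundancy. We make no claim about the running time of $q^*$.

## III. Patterns and Models

Alphabets are finite or countable, and $[K]=\{1,\ldots,K\}$. For a source $p$, let $p^n$ be the law of its first $n$ symbols and $p^n_\Psi$ the law of their pattern. The *average* and *worst case pattern redundancies* of a class $\mathcal P$ are

$$\overline R_n=\inf_q\sup_{p\in\mathcal P}D(p^n_\Psi\|q),\qquad \hat R_n=\inf_q\sup_{p\in\mathcal P}\max_\psi\ln\frac{p^n_\Psi(\psi)}{q(\psi)}.$$

Clearly $\overline R_n\le\hat R_n$. A *sequential code* is a distribution on infinite patterns, and we use the same symbol for its marginals.

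Fix $k\ge1$ and $B>0$. A *model* is any nonempty family $\mathcal F$ of *logit functions* $F:\Theta_F^{k+1}\to[0,B]$, where each $\Theta_F$ is an arbitrary nonempty set of *features*. A source of the model is specified by

- a function $F\in\mathcal F$,
- an alphabet $\mathcal A$ with a positive probability distribution $w$, and
- a map $\theta:\mathcal A\to\Theta_F$.

We suppress $\theta$ and regard $F$ as a function on $\mathcal A^{k+1}$. The source is the stationary order-$k$ Markov chain with

$$p(a|c)=\frac{w(a)e^{F(c,a)}}{Z(c)},\qquad Z(c)=\sum_b w(b)e^{F(c,b)},\qquad c\in\mathcal A^k.\tag{1}$$

We write $\mathcal P(\mathcal F)$ for the class of these sources, and $\overline R_n(\mathcal F)$ and $\hat R_n(\mathcal F)$ for its redundancies. Taking $\theta$ constant shows that $\mathcal P(\mathcal F)$ contains every discrete i.i.d. source.

Any chain satisfying $p(a|c)\le e^Bp(a|c')$ for all $a,c,c'$ has the form (1), with $w(a)$ proportional to $\inf_cp(a|c)$. Models therefore cover every class of such chains that is closed under deleting, duplicating, and reweighting words.

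## IV. Preliminaries

### A. Memory

For a stationary source $X$ with law $p$ and marginal $\pi$, let

$$M_\ell(X)=I(X_0;X_{-\ell}^{-1}),\qquad M_0(X)=0.$$

These numbers increase to $M(X)$, and by the chain rule

$$D(p^n\|\pi^n)=\sum_{\ell=0}^{n-1}M_\ell(X).\tag{2}$$

For $f:\mathcal A\to[K]$, let $f(X)$ be the sequence of classes. A subscript $f$ denotes the image of a distribution under $f$. Define

$$\tau_s=(1-e^{-kB})^{\lfloor s/k\rfloor}.$$

*Lemma 1:* The chain (1) has a unique stationary law, and the following hold.

(a) Given any event determined by earlier symbols, a block of $L$ consecutive symbols has a density in $[e^{-LB},e^{LB}]$ with respect to $w^L$.

(b) Given the symbols up to time $t$, the law of the symbols after time $t+s$ is within $\tau_s$ of the stationary law in total variation.

(c) $M(X)=M_k(X)\le B$, and for every $Y=f(X)$ and every $\ell$,

$$M(Y)-M_\ell(Y)\le\frac{kB}{\ell+1}.$$

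*Proof:* Since $1\le Z\le e^B$, we have $e^{-B}\le p(a|c)/w(a)\le e^B$, which gives (a). In particular, the law of the next $k$ symbols always dominates $e^{-kB}w^k$. Doeblin's coupling then gives existence, uniqueness, and (b).

By the Markov property and (a), $M(X)=M_k(X)\le B$, and

$$I(X_{-\infty}^0;X_1^\infty)=I(X_{-k+1}^0;X_1^k)\le kB.$$

Hence

$$kB\ge I(Y_{-\infty}^0;Y_1^{\ell+1})=\sum_{j=0}^{\ell}\big[M(Y)-M_j(Y)\big]\ge(\ell+1)\big[M(Y)-M_\ell(Y)\big].\qquad\square$$

### B. Useful Results

Our minimax lower bounds start from the following observation.

*Lemma 2:* Let a random variable $U$ select a source in $\mathcal P$ over a fixed alphabet of size $m$, and let $V$ be its output. Then

$$\overline R_n\ge I(U;V_1^n)-m\ln m.$$

*Proof:* For every $q$, the mean of $D(p^n_\Psi\|q)$ over $U$ is at least the mutual information between $U$ and the pattern. At most $m^m$ strings share a pattern. $\square$

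*Averages Over Tuples.* Let $U_1,\ldots,U_m$ be i.i.d. with law $w$, and let $h$ be a bounded function of $t$ variables. The average of $h(U_{i_1},\ldots,U_{i_t})$ over all $m^t$ index tuples has mean within $O(1/m)$ of $\int h\,dw^t$. Changing one $U_i$ changes the average by $O(1/m)$. By the bounded-differences inequality [21], it deviates from its mean by more than $x$ with probability at most $2e^{-cmx^2}$. The constants depend only on $t$ and $\sup|h|$.

*Sign Vectors.* By the Gilbert–Varshamov bound, $\{\pm1\}^d$ contains at least $e^{d/8}$ vectors that pairwise differ in at least $d/4$ places.

*Shattering.* A family $\mathcal G$ of real functions *$\gamma$-shatters* $v_1,\ldots,v_d$ if there are levels $t_1,\ldots,t_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $g\in\mathcal G$ satisfies $\sigma_j(g(v_j)-t_j)\ge\gamma$ for all $j$.

*Lemma 3:* (Mendelson and Vershynin [22]) Let the functions in $\mathcal G$ take values in $[-1,1]$, and let $d(\gamma)$ be the largest size of a $\gamma$-shattered set. For every probability measure $\mu$ and $0<\eta<1$, the family is covered by $(2/\eta)^{Cd(c\eta)}$ balls of radius $\eta$ in $L^2(\mu)$, where $c,C>0$ are absolute constants. $\square$

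*Lemma 4:* (Krivine [23], see also [24]) There are jointly distributed random signs $\alpha(u)$ and $\beta(v)$, indexed by the unit ball of $\ell^2$, such that

$$\langle u,v\rangle=\kappa\,E[\alpha(u)\beta(v)],\qquad\kappa=\frac{\pi}{2\ln(1+\sqrt2)}<2.\qquad\square$$

Lemma 4 is usually stated for unit vectors. Adding one coordinate for the $u$'s and another for the $v$'s extends it to the ball.

## V. Sequential Compression

### A. The Code

A source $r$ is *class-based*, with $K$ classes and order $\ell$, if for some $f:\mathcal A\to[K]$

$$r(x_1^n)=\rho(y_1^n)\prod_{t=1}^n\lambda(x_t|y_t),\qquad y_t=f(x_t).$$

Here $\rho$ is a time-homogeneous order-$\ell$ Markov chain on $[K]$ with any initial law, and $\lambda(\cdot|y)$ is a distribution on $f^{-1}(y)$.

By [1, Theorem 15], there is a sequential code $q_{1/2}$ such that, for all $m$, every i.i.d. source gives every length-$m$ pattern $\psi$ probability at most $e^{13\sqrt m}q_{1/2}(\psi)$.

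Define $q_{K,\ell}$ as the law of the pattern of the following random string.

1. Draw the first $\ell$ classes uniformly from $[K]$. Draw later classes by the add-one rule, applied separately in each length-$\ell$ context.
2. For each class, draw an independent infinite pattern from $q_{1/2}$.
3. At time $t$, output the pair consisting of the current class and the first unused entry of that class's pattern.

The class sequence is summed out and is never transmitted. Our code is

$$q^*=\sum_{K\ge1}\sum_{\ell\ge0}\frac{q_{K,\ell}}{K(K+1)(\ell+1)(\ell+2)}.$$

Let

$$C_n(K,\ell)=K^{\ell+1}\ln(n+1)+13\sqrt{Kn}+2\ln\big((K+1)(\ell+2)\big).$$

*Lemma 5:* If $r$ is class-based with $K$ classes and order $\ell$, then for every length-$n$ pattern $\psi$

$$r^n_\Psi(\psi)\le e^{C_n(K,\ell)}q^*(\psi).$$

Consequently, for every source $p$ over the same alphabet,

$$D(p^n_\Psi\|q^*)\le D(p^n\|r^n)+C_n(K,\ell).\tag{3}$$

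*Proof:* In each context, the add-one rule loses a factor of at most $(n+1)^{K-1}$ against any i.i.d. law. The class sequence therefore loses at most

$$\ell\ln K+K^\ell(K-1)\ln(n+1)\le K^{\ell+1}\ln(n+1)$$

nats against $\rho$.

Given the class sequence, the $K$ subsequences generated by $r$ are independent and i.i.d., with lengths $n_1,\ldots,n_K$. Their patterns lose at most $13\sum_y\sqrt{n_y}\le13\sqrt{Kn}$ nats.

Under both $r$ and $q_{K,\ell}$, the overall pattern is the same function of the class sequence and these $K$ patterns. Summing over the preimage of $\psi$ and including the mixture weight proves the first claim. Inequality (3) follows by data processing. $\square$

*Theorem 6:* For every stationary source $X$ with law $p$, every $f:\mathcal A\to[K]$, and all $\ell$ and $n$,

$$D(p^n_\Psi\|q^*)\le n\big[M(X)-M_\ell(f(X))\big]+\ell\ln K+C_n(K,\ell).$$

*Proof:* Let $Y=f(X)$. Take $\rho$ to be the stationary order-$\ell$ Markov approximation of $Y$, and let $\lambda(x|y)=\pi(x)/\pi_f(y)$. Then $r^n/\pi^n=\rho^n/\pi_f^n$, so by (2)

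$$D(p^n\|r^n)=\sum_{j=0}^{n-1}\big[M_j(X)-M_{\min(j,\ell)}(Y)\big].$$

Now use $M_j(X)\le M(X)$, $0\le M_j(Y)\le\ln K$, and (3). $\square$

### B. Weak Universality

The next theorem answers the question of [1] for stationary sources under Kieffer's source-by-source criterion. When $H(X_0)$ is finite, weak universality can also be obtained from recurrence-time coding [25]. The theorem shows that the relevant quantity is memory rather than entropy.

For a first-order Markov source, $M(X)=E\,\imath$, where $\imath=\ln\big(p(X_1|X_0)/\pi(X_1)\big)$.

*Theorem 7:*

(a) Every stationary source with $M(X)<\infty$ satisfies $D(p^n_\Psi\|q^*)=o(n)$.

(b) Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing with $g(t)=o(t)$. For every sequence $q_n$ of distributions on length-$n$ patterns, there is a stationary ergodic first-order Markov source such that $E\,g(\imath^+)<\infty$ and

$$\limsup_{n\to\infty}\frac1nD(p^n_\Psi\|q_n)=\infty.$$

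*Proof:* (a) Identify $\mathcal A$ with a set of positive integers and let $f_K(a)=\min(a,K)$. Mutual information is continuous along increasing partitions, so $M_\ell(f_K(X))\to M_\ell(X)$. The bracket in Theorem 6 can thus be made arbitrarily small with fixed $K$ and $\ell$.

(b) Choose $b_j\ge4^j$ such that $g(t)\le4^{-j}t$ for $t\ge b_j$. Let $m_j=\lceil e^{b_j}\rceil$ and $a_j=cj/b_j$, where $c>1$ makes $\sum_ja_j=1$.

The source has a hub state and, for each $j$, a component with $m_j$ left words, $m_j$ right words, and a table $t_j:[m_j]\times[8]\to[m_j]$. It runs in cycles of three steps. From the hub it moves to left word $x$ of component $j$ with probability $a_j/m_j$. It then draws a uniform slot $s\in[8]$, moves to right word $t_j(x,s)$, and returns to the hub.

For steps to or from the hub, $\imath=\ln3$. For a step inside component $j$,

$$\imath\le\ln\frac1{\pi(X_0)}=\ln\frac{3m_j}{a_j}\le2b_j.$$

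Hence $E\,g(\imath^+)\le g(\ln3)+\sum_j2cj4^{-j}<\infty$, whatever the tables.

Let $N_j=\lceil8m_j/a_j\rceil$ and $n_j=3(N_j+1)\le30m_j/a_j$. Let $T_j$ be the set of triples $(x,s,t_j(x,s))$ used in component $j$ during the first $N_j$ complete cycles. Its law depends on no table other than $t_j$. Each table entry is used with probability at least $1-1/e$, so a uniformly random table satisfies

$$I(t_j;T_j)=E|T_j|\ln m_j\ge4m_j\ln m_j.$$

The set $T_j$ is a fixed function of the length-$n_j$ pattern and of side information with $9^{n_j}m_j^{2m_j}$ possible values. This information marks the relevant positions with their slots, and names the distinct left and right words involved.

Let $Q_j$ be the law of that function when the pattern is drawn from $q_{n_j}$ and the side information is independent and uniform. Inconsistent inputs are sent to a dummy value. By the last display, some $t_j$ makes the divergence of the law of $T_j$ from $Q_j$ at least $4m_j\ln m_j$. Choose such a table separately for each $j$. By data processing,

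$$D(p^{n_j}_\Psi\|q_{n_j})\ge2m_j\ln m_j-n_j\ln9\ge n_j\Big(\frac{cj}{15}-\ln9\Big).\qquad\square$$

## VI. The Limiting Redundancy

For a source $X$ with law $p\in\mathcal P(\mathcal F)$, define

$$\delta_K(p)=\inf_{f:\mathcal A\to[K]}\big[M(X)-M(f(X))\big],\qquad\delta(\mathcal F)=\lim_{K\to\infty}\sup_{p\in\mathcal P(\mathcal F)}\delta_K(p).$$

The limit exists because $\delta_K$ is nonnegative and nonincreasing in $K$.

*Theorem 8:* For every model $\mathcal F$,

$$\lim_{n\to\infty}\frac{\overline R_n(\mathcal F)}n=\lim_{n\to\infty}\frac1n\sup_{p\in\mathcal P(\mathcal F)}D(p^n_\Psi\|q^*)=\delta(\mathcal F).$$

We prove the two bounds in turn.

### A. Upper Bound

By Theorem 6 and Lemma 1(c), for all $K$ and $\ell$,

$$\limsup_{n\to\infty}\frac1n\sup_pD(p^n_\Psi\|q^*)\le\sup_p\delta_K(p)+\frac{kB}{\ell+1}.$$

Letting $K$ and $\ell$ grow gives the upper bound.

### B. Lower Bound

We draw a random vocabulary from a source that is hard to cluster. The vocabulary is small enough that its dictionary costs $o(n)$, and large enough that a given pair of words is unlikely ever to occur close together.

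Fix $L\ge k$ and $s\ge1$. In this subsection, $o(1)$ denotes a quantity that vanishes as $n\to\infty$ at a rate depending only on $k,B,L,s$. Let

$$m=\lceil n^{2/3}\rceil,\qquad K=\big(\lfloor Bm^2\rfloor+1\big)^{(k+1)m^k}.$$

Choose a source $X$ of the model, with law $p$ and parameters $F,w,\theta$, such that $\delta_K(p)\ge\delta(\mathcal F)-1/n$.

Let $U=(U_1,\ldots,U_m)$ be i.i.d. with law $w$. Given $U$, let $V$ be the source of the model with logit function $F$, alphabet $[m]$, uniform weights, and features $\theta(U_i)$. For a tuple $v$ of indexes, write $U_v=(U_{v_1},U_{v_2},\ldots)$. Define the block densities

$$G=\frac{p^L}{w^L},\qquad G^U(v)=m^LP(V_1^L=v\,|\,U).$$

Both take values in $[e^{-LB},e^{LB}]$. On this interval, $\phi(x)=x\ln x$ has Lipschitz constant $1+LB$.

The first lemma says that the sampled source locally resembles the original one.

*Lemma 9:* If $v$ is uniform on $[m]^L$ and independent of $U$, then

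$$E\,|G^U(v)-G(U_v)|=o(1).$$

*Proof:* Fix $t\ge k+L$. If the original chain is started from $w^k$, its first $t$ symbols have density

$$h(x_1^t)=\prod_{j=k+1}^t\frac{e^{F(x_{j-k}^j)}}{Z(x_{j-k}^{j-1})}.$$

The corresponding density $h^U(i_1^t)$ for the sampled chain is obtained from $h(U_{i_1^t})$ by replacing each normalizer $Z(U_c)$ with $m^{-1}\sum_je^{F(U_c,U_j)}$. Given $U_c$, all but at most $k$ terms of this average are i.i.d. with mean $Z(U_c)$. Hence, for each $i_1^t$,

$$E\,|h^U(i_1^t)-h(U_{i_1^t})|=O_t(m^{-1/2}).$$

Let $\bar h$ and $\bar h^U$ be the densities of the last $L$ of the $t$ symbols. Fix the last $L$ indexes at $v$ and average over the others. Conditioning on $U_v$ and using the bound for averages over tuples, we obtain

$$E\,|\bar h^U(v)-\bar h(U_v)|=O_t(m^{-1/2}).$$

By Lemma 1(b), $\bar h^U$ is within $2\tau_{t-L-k}$ of $G^U$ in $L^1$ of the uniform law. Likewise, $\bar h$ is within $2\tau_{t-L-k}$ of $G$ in $L^1(w^L)$. The law of $U_v$ is within $L^2/m$ of $w^L$.

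The expectation in the lemma is therefore at most $4\tau_{t-L-k}+O_t(m^{-1/2})$, with constants independent of the source. Since $t$ is arbitrary, the lemma follows. $\square$

The second lemma is the main step. It says that what the text reveals about $L$ given words is carried by a classification of the individual words.

*Lemma 10:* Let $W$ be any function of $V_1^n$, and let $v\in[m]^L$ have distinct entries. Then

$$E\,\phi\big(E[G(U_v)\,|\,W]\big)\le\sup_{f:\mathcal A\to[K]}D(p_f^L\|w_f^L)+o(1).$$

*Proof:* Call the entries of $v$ *special*, and let $U^\circ$ consist of the $U_i$ with nonspecial $i$. For $a\in\mathcal A$, let $f(a)$ list the values of $\lfloor m^2F\rfloor$ on all tuples having $a$ in one position and members of $U^\circ$ in the other $k$. The map $f$ depends only on $U^\circ$ and takes at most $K$ values. Let

$$S=\big(U^\circ,f(U_{v_1}),\ldots,f(U_{v_L})\big).$$

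For $i\in[m]^{k+1}$, define

$$F'(i)=\begin{cases}m^{-2}\lfloor m^2F(U_i)\rfloor,&\text{at most one position of }i\text{ is special,}\\0,&\text{otherwise.}\end{cases}$$

The table $F'$ is a function of $S$. Let $V'$ be the chain on $[m]$ with logits $F'$ and uniform weights, started at time $-n$ from a fixed context of nonspecial indexes. Let $W'$ be obtained from $V'$ as $W$ is from $V$.

We compare $V$ and $V'$ given $U$. Starting $V$ in the same way as $V'$ changes the law of $V_1^n$ by at most $\tau_n$. We then couple the two chains step by step. From a common context, their transition laws differ in total variation by

- $O(m^{-2})$ if the context has no special position,
- $O(m^{-1})$ if it has exactly one, since only $L$ outputs are then affected by more than rounding, and
- at most $1$ otherwise.

Each symbol is special with conditional probability at most $Le^B/m$. The second and third cases thus have probabilities $O(m^{-1})$ and $O(m^{-2})$. It follows that the laws of $(U,W)$ and $(U,W')$ differ by at most $\tau_n+O(n/m^2)=o(1)$.

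For any random variable $\xi\in[e^{-LB},e^{LB}]$,

$$E\,\phi(E[\xi|W])=\sup_{|\lambda|\le LB}E\big[\xi(1+\lambda(W))-e^{\lambda(W)}\big],$$

where the supremum is over functions $\lambda$ and is attained at $e^{\lambda(W)}=E[\xi|W]$. The integrands are uniformly bounded. Hence, for $\xi=G(U_v)$, replacing $W$ by $W'$ changes the left side by $o(1)$.

Finally, $W'$ is conditionally independent of $U$ given $S$. By Jensen's inequality,

$$E\,\phi\big(E[G(U_v)|W']\big)\le E\,\phi\big(E[G(U_v)|S]\big).$$

Given $U^\circ$, the tuple $U_v$ has law $w^L$, and $E[G(U_v)|S]$ is the density $p_f^L/w_f^L$ evaluated at its classes. The right side is therefore the mean over $U^\circ$ of $D(p_f^L\|w_f^L)$. $\square$

*Proof of the lower bound:* Extract from $V_1^n$ a sequence of $\lfloor n/(L+s)\rfloor$ blocks of length $L$, each preceded by $s$ discarded symbols. Consider one block $V^{(b)}$. Let $W$ consist of the earlier blocks, and let

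$$H(v)=m^LP(V^{(b)}=v\,|\,U,W)\in[e^{-LB},e^{LB}].$$

With $v$ uniform on $[m]^L$ and independent of everything else,

$$I(U;V^{(b)}|W)=E\,\phi(H(v))-E\,\phi\big(E[H(v)|W,v]\big).$$

By Lemmas 1(b) and 9, $E|H(v)-G(U_v)|\le2\tau_s+o(1)$. We may therefore replace $H(v)$ by $G(U_v)$ in both terms, at a total cost of $4(1+LB)\tau_s+o(1)$. The entries of $v$ are distinct with probability $1-o(1)$, so Lemma 10 gives

$$I(U;V^{(b)}|W)\ge D(p^L\|w^L)-\sup_fD(p^L_f\|w^L_f)-4(1+LB)\tau_s-o(1).\tag{4}$$

By (2), Lemma 1(c), and data processing,

$$D(p^L\|w^L)=D(p^L\|\pi^L)+LD(\pi\|w)\ge LM(X)-kB+LD(\pi\|w),$$

$$D(p_f^L\|w_f^L)=D(p_f^L\|\pi_f^L)+LD(\pi_f\|w_f)\le LM(f(X))+LD(\pi\|w).$$

The difference of divergences in (4) is thus at least $L\delta_K(p)-kB$.

Sum (4) over the blocks by the chain rule, and apply Lemma 2. Since $m\ln m=o(n)$,

$$\liminf_{n\to\infty}\frac{\overline R_n(\mathcal F)}n\ge\frac{L\delta(\mathcal F)-kB-4(1+LB)\tau_s}{L+s}.$$

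Letting first $L$ and then $s$ increase to infinity completes the proof of Theorem 8. $\square$

*Example 1:* Let $k=1$, and let $\mathcal F$ contain all functions $\mathbb N^2\to[0,B]$. We show that

$$\lim_{n\to\infty}\frac{\overline R_n(\mathcal F)}{n}=b-1-\ln b,\qquad b=\frac{Be^B}{e^B-1}.$$

On $[1,e^B]$, convexity gives $x\ln x\le b(x-1)$. Every context therefore satisfies

$$D(p(\cdot|c)\|w)\le b\Big(1-\frac1{Z(c)}\Big)-\ln Z(c)\le b-1-\ln b,$$

with equality when $F$ takes values in $\{0,B\}$ and $Z(c)=b$. This bounds $M(X)$, and hence $\delta(\mathcal F)$.

Conversely, take $m$ words of equal weight and i.i.d. logits in $\{0,B\}$ with $E\,e^F=b$. As $m$ grows, with probability tending to one, all $Z(c)$ approach $b$ and the transition matrix approaches the uniform one in operator norm. Then $M(X)\to b-1-\ln b$, while for fixed $K$ and $\ell$, $M_\ell(f(X))\to0$ uniformly in $f$. By Lemma 1(c), $\sup_fM(f(X))\to0$ as well. $\square$

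## VII. Diminishing Redundancy

Only differences between logits affect (1). We therefore define the *contrast*

$$\Gamma(z_0,\ldots,z_{k+1})=F(z_0,\ldots,z_{k-1},z_k)-F(z_0,\ldots,z_{k-1},z_{k+1}).$$

A countably supported distribution $\omega$ on $\Theta_F$ induces a pseudometric on features,

$$d_\omega(u,u')^2=\sum_{i=0}^{k+1}E\big(\Gamma(z^{i\leftarrow u})-\Gamma(z^{i\leftarrow u'})\big)^2,\tag{5}$$

where $z$ has law $\omega^{k+2}$ and $z^{i\leftarrow u}$ is $z$ with entry $i$ replaced by $u$. Let

$$\varepsilon(K)=\sup_{F,\,\omega}\ \sup_{u_0,\ldots,u_K\in\Theta_F}\ \min_{i\ne j}d_\omega(u_i,u_j).$$

Unless stated otherwise, constants in this section depend only on $k$ and $B$.

### A. Rates

*Theorem 11:* For every model and all $n$,

$$c\,n\,\varepsilon(n^4)^2-Cn^{4/5}\le\overline R_n(\mathcal F)\le\sup_pD(p^n_\Psi\|q^*)\le C\,n\,\varepsilon\big(\lfloor n^{1/(2k+2)}\rfloor\big)^2+Cn^{4/5}.$$

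*Proof of the upper bound:* Let $K=\lfloor n^{1/(2k+2)}\rfloor$ and $\eta>\varepsilon(K)$. Given a source, let $\omega$ be the image of $w$ under $\theta$. A maximal $\eta$-separated set of features has at most $K$ points. The alphabet therefore splits into at most $K$ classes of diameter at most $2\eta$.

Let $E_i$ average coordinate $i$ over its class, with weights $w$. By (5), $\|\Gamma-E_i\Gamma\|\le2\eta$ in $L^2(w^{k+2})$. Put

$$\tilde F(c,a)=\sum_bw(b)\Gamma(c,a,b),\qquad F'=E_0\cdots E_k\tilde F.$$

The averaging operators are commuting contractions, so $\|\tilde F-F'\|\le2(k+1)\eta$. Both functions lie in $[-B,B]$, and $\tilde F$ defines the same transitions as $F$.

The chain $r$ with logits $F'$, weights $w$, and initial law $w^k$ is class-based with $K$ classes and order $k$. Along the segment from $\tilde F(c,\cdot)$ to $F'(c,\cdot)$, the second derivative of $\ln Z(c)$ is a variance under a law whose density with respect to $w$ is at most $e^{2B}$. Taylor's formula gives

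$$D\big(p(\cdot|c)\|r(\cdot|c)\big)\le\tfrac12e^{2B}\sum_aw(a)\big(\tilde F(c,a)-F'(c,a)\big)^2.$$

Contexts have density at most $e^{kB}$, hence $D(p^n\|r^n)\le kB+Cn\eta^2$. Apply (3), note that $C_n(K,k)=O(n^{5/8})$, and let $\eta$ decrease to $\varepsilon(K)$.

*Proof of the lower bound:* Let $\epsilon=\varepsilon(n^4)/2$, which is bounded by a constant. We may assume that $n$ is large and $\epsilon\ge n^{-1/10}$, since otherwise the bound is trivial. Choose $F$, $\omega$, and a set $T$ of $n^4$ features at pairwise distance at least $\epsilon$.

Draw $m_0=\lceil\sqrt n\rceil$ features from $\omega$, and let $\hat\omega$ be their empirical distribution. Each $d_{\hat\omega}(u,u')^2$ is an average over tuples. For distinct $u,u'\in T$, it falls below $\epsilon^2/2$ with probability at most $2e^{-cm_0\epsilon^4}\le2e^{-cn^{1/10}}$. We can thus fix a sample such that

$$d_{\hat\omega}(u,u')^2\ge\epsilon^2/2\qquad\text{for all distinct }u,u'\in T.$$

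Let $m=\lfloor c_1\epsilon^2n/\ln n\rfloor$, for a small constant $c_1$ chosen below. For large $n$, $m_0\le m\le n/2$. Consider a source $V$ whose vocabulary has two parts:

- $m_0$ *anchors*, with the sampled features and weight $1/(2m_0)$ each;
- $m$ *test words*, with weight $1/(2m)$ each and independent features $U_1,\ldots,U_m$, uniform on $T$.

We show that each $U_j$ can be recovered from $V_1^n$.

Call a context $c$ *useful* if it consists of anchors and at most one occurrence of test word $j$. Let $O_c$ be the set of anchors if $c$ contains $j$, and the anchors together with $j$ otherwise. Let $Q_u(\cdot|c)$ be the law of the next symbol, conditioned to lie in $O_c$, when $U_j=u$. This law does not depend on the other test words.

Cut the string into $\lfloor n/(k+1)\rfloor$ blocks $(c,a)$. Estimate $U_j$ by maximizing the product of $Q_u(a|c)$ over the blocks in which $c$ is useful and $a\in O_c$.

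Suppose $U_j=u$, and let $u'\ne u$. For a block, let $\xi=\sqrt{Q_{u'}(a|c)/Q_u(a|c)}$ if it enters the product, and $\xi=1$ otherwise. Given $U$ and the earlier blocks,

$$E\,\xi=1-\sum_{c\text{ useful}}P(c)P(O_c|c)\,h_c,\qquad h_c=\tfrac12\sum_{a\in O_c}\Big(\sqrt{Q_u(a|c)}-\sqrt{Q_{u'}(a|c)}\Big)^2.\tag{6}$$

By Lemma 1(a), $P(c)$ is at least $e^{-kB}$ times the product of the weights of the words in $c$, and $P(O_c|c)\ge e^{-B}/2$. There are two cases.

Suppose that $j$ occupies position $i<k$ of $c$. Both laws are within a factor $e^B$ of uniform on the anchors. Hence $h_c$ is at least a constant times the variance of $\ln(Q_u/Q_{u'})$ over a uniform anchor. That variance is half the mean, over two independent anchors $a$ and $b$, of the squared change in $\Gamma(c,a,b)$ when $u$ is replaced by $u'$. These contexts therefore contribute to the sum in (6) at least a constant times $1/m$ times term $i$ of (5), evaluated under $\hat\omega$.

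Suppose instead that $c$ consists of anchors. Then $Q_u(j|c)=x/(1+x)$ with $x=e^{F(c,u)}/(m\bar Z)$, where $\bar Z\in[1,e^B]$ is the mean of $e^{F(c,\cdot)}$ over the anchors. The derivative of $\sqrt{x/(1+x)}$ with respect to $\ln x$ is at least a constant times $m^{-1/2}$. So $h_c$ is at least a constant times $(F(c,u)-F(c,u'))^2/m$. These contexts account in the same way for terms $k$ and $k+1$ of (5).

Together, $E\,\xi\le1-c_2\epsilon^2/m$, where $c_2>0$ does not depend on $c_1$. By iterated conditioning and Markov's inequality, $u'$ scores at least as high as $u$ with probability at most

$$\exp\Big(-\frac{c_2\epsilon^2}m\Big\lfloor\frac n{k+1}\Big\rfloor\Big)\le n^{-5},$$

provided $c_1$ is small enough. The estimate therefore errs with probability at most $1/n\le1/4$.

By independence of the $U_j$ and Fano's inequality, $I(U;V_1^n)\ge m(3\ln n-\ln2)$. The vocabulary has at most $2m\le n$ words, so Lemma 2 gives

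$$\overline R_n(\mathcal F)\ge m(\ln n-\ln2)\ge c\,\epsilon^2n.\qquad\square$$

The two bounds match whenever $\varepsilon$ decays slowly, for instance like a power of $\ln K$.

*Corollary 12:* If there is an $a>0$ such that $\varepsilon(K^2)\ge a\,\varepsilon(K)>0$ for all large $K$, then

$$\overline R_n(\mathcal F)=\Theta\big(n\,\varepsilon(n)^2\big),$$

with constants depending on the model, and $q^*$ attains this order.

*Proof:* Iterating the hypothesis shows that the two values of $\varepsilon$ in Theorem 11 are within constant factors of $\varepsilon(n)$. It also shows that $\varepsilon(n)$ exceeds a negative power of $\ln n$, so the terms $n^{4/5}$ are negligible. $\square$

### B. A Combinatorial Criterion

A *slice* of a model is a function $S(u,v)$ obtained from one of its contrasts by fixing all but two arguments, taken in either order. The model *memorizes* if there is a $\gamma>0$ such that, for every $d$, some slice $S$ has a family $\{S(u,\cdot)\}_u$ that $\gamma$-shatters $d$ points. Such a model can store any table of signs with margin $\gamma$.

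*Theorem 13:* For every model, the following are equivalent.

(a) $\overline R_n(\mathcal F)=o(n)$.

(b) $\delta(\mathcal F)=0$.

(c) $\varepsilon(K)\to0$.

(d) The model does not memorize.

When they fail, $\overline R_n(\mathcal F)=\Theta(n)$.

*Proof:* Theorem 8 gives the equivalence of (a) and (b), and the last claim. Theorem 11 gives the equivalence of (a) and (c).

*(c) implies (d).* Suppose a slice $\gamma$-shatters $v_1,\ldots,v_d$. Let $\omega$ spread half its mass evenly over the $v_j$, and half over the $k$ fixed arguments. Take features realizing at least $e^{d/8}$ sign vectors at mutual Hamming distance at least $d/4$. Any two of them satisfy

$$d_\omega^2\ge(2k)^{-k}\cdot\tfrac18\cdot4\gamma^2.$$

If $d$ can be arbitrarily large, $\varepsilon(K)$ is bounded away from zero.

*(d) implies (c).* This step is a real-valued form of the slicewise regularity theorem of [18], [19]. The idea of changing one coordinate at a time follows [20].

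Fix $0<\eta<1/(k+2)$. By Lemma 3 there is an $N$ with the following property. For every slice $S$ and every finitely supported $\mu$, the features split into $N$ cells, within each of which the functions $S(u,\cdot)$ differ by at most $\eta$ in $L^2(\mu)$.

Consider $K+1$ features at pairwise $d_\omega$-distance at least $\epsilon>0$, and let $\mu$ be uniform on them. Fix a position $i$. Write the contrast as $\Gamma(u,z)$, where $u$ is in position $i$ and $z$ holds the other $k+1$ arguments. Let $\nu=\omega^{k+1}$, and measure the distance between $z$ and $z'$ by $\|\Gamma(\cdot,z)-\Gamma(\cdot,z')\|_{L^2(\mu)}$.

Draw $z$ from $\nu$ and resample its coordinates one after another. At step $j$, the other coordinates determine a slice $(z_j,u)\mapsto\Gamma(u,z)$, and hence a partition into $N$ cells. Redraw $z_j$ from $\omega$ conditioned on its cell $C_j$.

Each step preserves $\nu$ and moves $z$ by at most $\eta$. Also, $\omega(C_j)<\eta/N$ with probability at most $\eta$. The two endpoints determine the path, and a reachable endpoint $z'$ has conditional probability $\nu(z')/\prod_j\omega(C_j)$.

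Call $z$ *heavy* if the closed ball of radius $(k+1)\eta$ around it has $\nu$-measure at least $\beta=\eta(\eta/N)^{k+1}$. From a point that is not heavy, the paths with all $\omega(C_j)\ge\eta/N$ have total probability at most $\eta$. Therefore

$$\nu(z\text{ is not heavy})\le(k+1)\eta+\eta=(k+2)\eta.$$

Choose a maximal set of heavy *centers* at mutual distance more than $2(k+1)\eta$. Their balls are disjoint, so there are at most $1/\beta$ of them. If $z^*$ is a center nearest to $z$, then

$$E_{\mu\times\nu}\big(\Gamma(u,z)-\Gamma(u,z^*)\big)^2\le4(k+1)^2\eta^2+4B^2(k+2)\eta\le C\eta.\tag{7}$$

Label each of the $K+1$ features $u$ by the values $\lfloor\Gamma(u,z^*)/\eta\rfloor$, for all positions $i$ and all their centers $z^*$. The number of possible labels is at most some $Q$ that depends only on the model and $\eta$.

Draw $u$ from $\mu$, and draw $u'$ uniformly among the features with the same label. Then $u'$ also has law $\mu$, so (7) and the triangle inequality give $E\,d_\omega(u,u')^2\le C\eta$. On the other hand, $P(u=u')\le Q/(K+1)$. For $K\ge2Q$, it follows that $\epsilon^2\le2C\eta$. Since $\eta$ can be arbitrarily small, $\varepsilon(K)\to0$. $\square$

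*Example 2:* Let the features lie in $[0,1]^d$, and let $\mathcal F$ contain all logit functions with a given Lipschitz constant. This includes every fixed-context network obeying these bounds, however many parameters it has. Here $\varepsilon(K)=O(K^{-1/d})$, so over all vocabularies

$$\overline R_n(\mathcal F)=O\big(n^{1-1/((k+1)d)}+n^{4/5}\big),$$

with a constant that also depends on $d$ and the Lipschitz constant. $\square$

### C. Embeddings of Unlimited Dimension

In the *log-bilinear model* [12] with bounded embeddings, a feature $z$ consists of vectors $u_0(z),\ldots,u_{k-1}(z),v(z)$ in the unit ball of $\ell^2$, and

$$F(z_0,\ldots,z_k)=k+\sum_{i=0}^{k-1}\langle u_i(z_i),v(z_k)\rangle,\qquad B=2k.$$

There may be infinitely many words, each with infinitely many parameters.

*Theorem 14:* For the log-bilinear model,

$$\overline R_n=\Theta\Big(\frac n{\ln n}\Big)\qquad\text{and}\qquad\hat R_n=\Theta\Big(\frac n{\ln n}\Big),$$

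and $q^*$ attains both orders.

*Proof:* For the lower bound, let $\omega$ give mass $1/2$ to the zero feature. Let it give mass $1/(2d)$ to each of the $d$ features whose $v$ is one of the first $d$ basis vectors and whose other vectors vanish.

Consider features with $u_0=\sigma/\sqrt d$, for at least $e^{d/8}$ sign vectors $\sigma$ at mutual Hamming distance at least $d/4$. For any two of them, term $0$ of (5) is at least

$$\frac12\cdot\frac1{2d}\cdot\frac d4\cdot\frac4d=\frac1{4d}.$$

Hence $\varepsilon(K)^2\ge c/\ln K$ for $K\ge2$, and Theorem 11 gives $\overline R_n=\Omega(n/\ln n)$.

For the upper bound, fix a source $p$. Take $J$ independent copies $(\alpha_j,\beta_j)$ of the signs in Lemma 4, and let

$$F'(z_0,\ldots,z_k)=k+\frac\kappa J\sum_{j=1}^J\sum_{i=0}^{k-1}\alpha_j(u_i(z_i))\,\beta_j(v(z_k)).$$

Let $r$ be the random chain with logits $F'$, weights $w$, and initial law $w^k$. A word enters $F'$ only through $(k+1)J$ signs. Every realization of $r$ is therefore class-based, with $K=2^{(k+1)J}$ classes and order $k$.

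Each value of $F'$ is an average of $J$ independent variables that have mean $F$ and lie in an interval of length $4k$. Hoeffding's lemma gives $E\,e^{F'}\le e^{F+2k^2/J}$. Applying Jensen's inequality to the logarithm of the normalizer, we obtain

$$E\ln r(a|c)\ge\ln p(a|c)-\frac{2k^2}{J}.$$

The first $k$ symbols contribute a factor of at most $e^{kB}$. A second use of Jensen's inequality now shows that every string satisfies

$$p^n(x_1^n)\le e^{kB+2k^2n/J}\,E\,r^n(x_1^n).$$

Sum over the strings with pattern $\psi$, and apply Lemma 5 to each realization of $r$. This gives

$$\ln\frac{p^n_\Psi(\psi)}{q^*(\psi)}\le kB+\frac{2k^2n}J+C_n(K,k).$$

With $J=\lfloor(\log_2n)/(2(k+1)^2)\rfloor$, we have $K^{k+1}\le\sqrt n$, and the right side is $O(n/\ln n)$. $\square$
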